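# Temperature Sets the Exact Worst-Case Rate of Softmax Policy Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that composes behaviors through a gating dynamics can use the optimal mixture only once that dynamics has settled. For the softmax gradient flow of Rossi, Centorrino, Bullo and Russo, with time scale $\tau$, the gating weights are known to converge at rate $1/(2\tau)$, whereas linearization suggests $1/\tau$. Here we show that, for mixtures of policies on finite action sets, neither is the worst-case rate. At temperature $\varepsilon$, the best rate that holds uniformly over all repertoires, costs and initial conditions is $\lambda/\tau$, where $\lambda\in(1/2,1)$ solves
$$\max_{q\ge1}\frac{q^{\lambda}-q^{1-\lambda}}{1+q}=\sqrt{\varepsilon(1-\lambda)}.$$
The prefactor of the upper bound depends on the temperature alone. For each horizon $t$, a chain of $O(1+t/\tau)$ primitives attains the bound up to a factor $O(\sqrt{1+t/\tau})$. Every rate strictly between $\lambda/\tau$ and $1/\tau$ requires a prefactor exponential in the number of primitives, and such a prefactor suffices. For general convex costs, the rate $1/(2\tau)$ cannot be improved uniformly.

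## I. Introduction

Composing behaviors takes time. Whenever the context changes, a gate must withdraw weight from primitives that have become unsuitable and redistribute it among the others. The agent does not choose its next context, so a useful guarantee on this process should hold for every cost and every starting point. It should also survive as the repertoire grows.

Rossi, Centorrino, Bullo and Russo [1] derive such a gate, the softmax gradient flow, from an entropy-regularized variational problem. They prove that its energy converges at rate $1/\tau$ and its weights at rate $1/(2\tau)$, with prefactors set by the initial energy gap. The same equation is known as the logit dynamics in game theory [2] and as entropic fictitious play in mean-field optimization. In the latter setting, rate $1/\tau$ has been established for the energy and the duality gap [3,4]. For min-max problems it has been established for the squared total variation distance [5]. Each of these results gives rate $1/(2\tau)$ for the distance itself. Contraction arguments give other rates, but they require regularization that is strong relative to the interaction [6,7].

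Near its equilibrium, however, the flow relaxes at rate at least $1/\tau$. This leaves open whether the missing factor of two reflects the analysis or the dynamics.

We show that it reflects both, in a proportion fixed by the temperature. For policy composition the rate can be improved at every temperature, and the dependence on the initial energy can be removed. Yet the uniform rate never reaches $1/\tau$. The obstruction is a cascade: weight left on a rarely used primitive suppresses a more common one, which releases a still more common one, and so on. We construct this cascade and prove that no instance has a worse exponent.

## II. Results

We use the discrete-action model of [1] at a fixed time step. An *instance* consists of a matrix $\Pi\in\mathbb R^{d\times n}$ and an input $s\in\mathbb R^d$. The columns of $\Pi$ are the $n$ primitives, each a probability vector with positive entries on $d$ actions. Weights $w$ in the simplex $\Delta_n$ produce the policy $\Pi w$ and have energy
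$$V(w)=\mathsf F(w)+\varepsilon\sum_j w_j\ln w_j,\qquad \mathsf F(w)=(\Pi w)^\top(\ln \Pi w+s).$$
Up to an irrelevant additive constant, every $s$ arises from a generative model, namely one with reference policy proportional to $e^{-s}$. The flow is
$$\tau\dot w=-w+S(w),\qquad S(w)=\operatorname{softmax}\bigl(-\varepsilon^{-1}\nabla\mathsf F(w)\bigr).\tag{1}$$
Let $w^\star$ be the minimizer of $V$, and let $D(t)=V(w(t))-V(w^\star)$. For every convex, continuously differentiable $\mathsf F$, it is proved in [1] that
$$D(t)\le e^{-t/\tau}D(0),\qquad \|w(t)-w^\star\|_2\le\sqrt{2D(0)/\varepsilon}\;e^{-t/(2\tau)}.\tag{2}$$

### A. The Worst-Case Rate Is a Function of the Temperature

Let $\mathcal E_\varepsilon(t)$ be the supremum of $\|w(t)-w^\star\|_1$ over all instances, of all sizes, and all initial conditions in the simplex. Define $\lambda=\lambda(\varepsilon)\in(1/2,1)$ by
$$M(\lambda)^2=\varepsilon(1-\lambda),\qquad M(\lambda):=\max_{q\ge1}\frac{q^\lambda-q^{1-\lambda}}{1+q}.\tag{3}$$
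Our main result (Theorems 1 and 2) is that, for all $t\ge0$,
$$\boxed{\;\frac{c_\varepsilon}{\sqrt{1+t/\tau}}\;e^{-\lambda t/\tau}\;\le\;\mathcal E_\varepsilon(t)\;\le\;C_\varepsilon\,e^{-\lambda t/\tau}\;}\tag{4}$$
with positive constants depending only on $\varepsilon$. The same bounds hold for the Euclidean error of the weights and for the total variation error of the policy.

The exponent increases with the temperature. It satisfies $\lambda-\frac12\sim0.533\ldots\sqrt\varepsilon$ as $\varepsilon\to0$ and $1-\lambda\sim1/\varepsilon$ as $\varepsilon\to\infty$. The temperatures used in [1] give the following values.

| Experiment in [1] | $\varepsilon$ | $\lambda(\varepsilon)$ |
|---|---|---|
| Human decision-making | $0.01$ | $\approx0.550$ |
| Layered control | $0.05$ | $\approx0.605$ |
| Flocking | $0.5$ | exactly $3/4$ |

### B. A Chain of Primitives Attains the Rate

Let $q>1$ be a maximizer in Eq. (3), and arrange the actions on a line. Primitive $j$ selects action $j$ with probability $q/(1+q)$ and otherwise slips to action $j+1$. The input grows along the line, so that the optimal weights are proportional to $q^{-2j}$. The gate starts with excess weight on one primitive near the expensive end. A small perturbation gives all primitives full support.

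This chain yields the lower bound in Eq. (4). At horizon $t$, its length, its largest input and its initial energy gap are all $O(1+t/\tau)$. Thus a prefactor polynomial in these quantities cannot improve the exponent. Restricting to a small initial gap does not improve it either. For the $\ell_1$ error, neither does the uniform initialization used in [1].

### C. Faster Rates Carry an Exponential Prefactor

With $n$ primitives, we also prove (Proposition 1)
$$\|w(t)-w^\star\|_1\le8e^{-t/\tau}\sum_{j=0}^n\frac1{j!}\Bigl(\frac{2t}{\varepsilon\tau}\Bigr)^j.\tag{5}$$
If $n=o(t/\tau)$, the right-hand side is $e^{-(1-o(1))t/\tau}$. The length of the chain is therefore optimal in order. For each rate strictly between $\lambda/\tau$ and $1/\tau$, the best prefactor over instances with at most $n$ primitives is $e^{\Theta(n)}$.

### D. The Known Rates Are Optimal for General Convex Costs

Multiplying $\mathsf F$ by a large constant preserves convexity and has the same effect on the flow as lowering the temperature. Since $\lambda(\varepsilon)\to1/2$ as $\varepsilon\to0$, the second rate in Eq. (2) is optimal in the generality in which it was stated. The first is optimal already for two primitives (Corollary 1).

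## III. Discussion

These results determine how far the uniform convergence rates in [1] can be improved. They also give the temperature a dynamical meaning: it limits how strongly an error on rare primitives can be amplified on its way to common ones.

Equation (4) is a worst-case statement. The chain depends on the horizon and contains exponentially small probabilities. By Eq. (5), each fixed instance has asymptotic rate at least $1/\tau$. We have not optimized $C_\varepsilon$, so Eq. (2) can be the smaller bound at short times. The polynomial factor in Eq. (4) remains undetermined. Finally, our results concern the flow in Eq. (1), and do not cover its neural circuit at finite time-scale separation.

## IV. Materials and Methods

This section outlines the arguments. Complete proofs are in the Supplemental Material.

### A. Why the Upper Bound Holds

Nitanda et al. [4] show that the dual objective is monotone along entropic fictitious play. For policy composition, we strengthen this to a nonlinear differential inequality whose solutions forget their initial value. It reduces the flow to a linear equation with a forcing of mass $O(e^{-t/\tau})$.

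We then estimate the linear equation in a truncated $L^p$ norm. A bounded forcing of that mass has $L^p$ norm $O(e^{-t/(p\tau)})$, while the linear part contracts at rate $(1-M(1/p)^2/\varepsilon)/\tau$. Equating the two rates gives Eq. (3), with $\lambda=1/p$.

The constant $M(1/p)$ is known as the numerical radius of the quarter turn on real $\ell_p^2$; see [8]. Reducing $L^p$ estimates for Markov operators to two-point inequalities is an idea we take from [9,10].

### B. Why the Chain Is Slow

A time change removes the softmax normalization. After the sign of every other coordinate is reversed, the chain becomes a monotone system. Its nonlinear response then dominates a rescaled random walk drifting toward the common primitives. The geometric weights are suggested by homogeneous trees, whose $L^p$ spectrum depends on $p$ [11].

# Supplemental Material

## 1. Background

**Notation.** We set $\tau=1$ and write $\beta=1/\varepsilon$, $\lambda=\lambda(\varepsilon)$, $M=M(\lambda)$ and $p=1/\lambda\in(1,2)$. Positive constants $c,C$ depend only on $\varepsilon$ unless stated otherwise, and may change between lines. Functions act on vectors componentwise, and $e_j$ is a coordinate vector. Define
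$$\mathsf k(v)=v\ln v-v+1,\qquad \mathsf b(v)=v-1-\ln v,\qquad \Theta(v)=(\sqrt v-1)^2.$$
All three are convex and nonnegative. Since $\ln\sqrt v\ge1-1/\sqrt v$, we have $\Theta\le\mathsf k$.

From [1] we use the invariance of the simplex, the identity $w^\star=S(w^\star)$ and the first inequality in Eq. (2). We also use two standard facts.

**Comparison principle** (Kamke–Müller [12, Ch. 3]). If a $C^1$ vector field on an open convex set has nonnegative off-diagonal Jacobian entries, its forward flow preserves the componentwise order.

**Local limit theorem.** Let $Y_t$ be the walk on $\mathbb Z$ that starts at $0$ and jumps by $\pm1$ at rates $r_\pm>0$. Put $r=r_++r_-$. As $t\to\infty$, uniformly in $m\in\mathbb Z$,
$$\sqrt{2\pi rt}\;\mathbb P(Y_t=m)=\exp\Bigl(-\frac{(m-(r_+-r_-)t)^2}{2rt}\Bigr)+o(1).$$
This follows from Fourier inversion and dominated convergence, since the characteristic function has modulus $e^{-rt(1-\cos\xi)}$.

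## 2. Formal Statements

### 2.1 Convergence Rates

**Lemma 1 (The exponent).** Equation (3) defines an increasing bijection $\lambda:(0,\infty)\to(1/2,1)$, and the maximum in it is attained at some $q>1$. Moreover, $\lambda(1/2)=3/4$, and the asymptotics in Sec. II A hold.

**Theorem 1 (Upper bound).** For every instance, every $w(0)\in\Delta_n$ and every $t\ge0$,
$$\|w(t)-w^\star\|_1\le Ce^{-\lambda t}.$$

**Theorem 2 (Lower bound).** Let $T\ge0$.

1. There are an instance and an initial condition with $n,\,d,\,\|s\|_\infty,\,D(0)\le C(1+T)$ such that both $\|w(T)-w^\star\|_\infty$ and $\|\Pi w(T)-\Pi w^\star\|_1$ are at least $c(1+T)^{-1/2}e^{-\lambda T}$.
2. Given $D_0>0$, one can also require $D(0)\le D_0$. The power $-1/2$ then becomes $-3/2$, and the constants depend on $\varepsilon$ and $D_0$.
3. Without the size bounds in item 1, one can take $w(0)$ uniform and have both $\|w(T)-w^\star\|_1$ and $\|\Pi w(T)-\Pi w^\star\|_1$ at least $c(1+T)^{-1/2}e^{-\lambda T}$.

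**Proposition 1 (Dependence on the number of primitives).** Equation (5) holds for every instance and initial condition. Fix $\lambda'\in(\lambda,1)$, and let $A_n$ be the supremum of $e^{\lambda't}\|w(t)-w^\star\|_1$ over $t\ge0$, initial conditions and instances with at most $n$ primitives. Then $A_n=e^{\Theta(n)}$ as $n\to\infty$, with constants depending on $\varepsilon$ and $\lambda'$.

**Corollary 1 (Optimality of Eq. (2)).** Fix $\varepsilon>0$.

1. For each $\lambda'>1/2$, the quantity $e^{\lambda't}\|w(t)-w^\star\|_2$ is unbounded over $t$, $n$, convex $C^1$ costs $\mathsf F:\mathbb R^n\to\mathbb R$ and initial conditions with $D(0)\le1$.
2. For each $t\ge0$, the supremum of $D(t)/D(0)$ over instances with two primitives and $w(0)\ne w^\star$ equals $e^{-t}$.

### 2.2 Relative Coordinates

Write $\mu=w^\star$ and $\nu=\Pi\mu$. Let $\mathbb E$ denote expectation when a primitive $j$ and an action $i$ have joint law $\Pi_{ij}\mu_j$. The two conditional expectations are
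$$(Px)_i=\sum_j\frac{\Pi_{ij}\mu_j}{\nu_i}x_j,\qquad(P^*g)_j=\sum_i\Pi_{ij}g_i.$$
They are adjoint, preserve constants and expectations, and do not increase $\mathbb E|\cdot|$. Put $K=P^*P$.

Because $\mu=S(\mu)$, the vector $\Pi^\top(\ln\nu+s)+\varepsilon\ln\mu$ is constant. Hence
$$V(w)-V(\mu)=\varepsilon D_{\rm KL}(w\|\mu)+D_{\rm KL}(\Pi w\|\nu).\tag{S1}$$
Define
$$x=w/\mu,\qquad z=Px,\qquad\sigma=S(w)/\mu,\qquad y=P\sigma.$$
Each has expectation one. Set also
$$g=\ln z,\qquad h=z-1,\qquad\bar h=\min(h,1)\in[-1,1].$$
The flow reads $\dot x=-x+\sigma$ and $\dot z=-z+y$, where
$$\ln\sigma=-\beta P^*g-\beta\delta,\qquad\delta:=\varepsilon\ln\mathbb E\,e^{-\beta P^*g}.\tag{S2}$$

**Lemma 2 (The initial condition is forgotten).** Let $R=\varepsilon\,\mathbb E\mathsf k(\sigma)+\mathbb E\mathsf k(y)$. Then
$$\delta=\varepsilon\,\mathbb E\mathsf b(\sigma)+\mathbb E\mathsf b(z),\qquad\delta(t)\le-\ln(1-e^{-t}),\qquad\int_0^\infty e^tR\,dt\le1.$$
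In particular, $\delta(t)\le2e^{-t}<1$ for $t\ge1$.

**Lemma 3 (The nonlinear remainder is integrable).** One has $\sigma-1=-\beta P^*\bar h-\beta\delta+\rho$, where $\int_1^\infty e^t\,\mathbb E|\rho|\,dt\le C$.

**Lemma 4 (Amplification in $L^p$).** Let $\phi(u)=|u|^{p-1}\operatorname{sgn}u$. For every real function $f$ of the action,
$$-\mathbb E[\phi(f)\,PP^*f]\le M^2\,\mathbb E|f|^p.$$

### 2.3 The Chain

Fix a maximizer $q>1$ in Eq. (3), and put
$$\theta=\frac q{1+q},\qquad a=\theta(1-\theta),\qquad r_\pm=\beta a\,q^{\mp(2\lambda-1)}.$$
Then $r_->r_+$. Since $a(q^{2\lambda-1}+q^{1-2\lambda}-2)=M^2$, Eq. (3) gives
$$r:=r_++r_-=2\beta a+1-\lambda.\tag{S3}$$
Fix a positive even integer $L$ with $(r_+/r_-)^L\le1/4$. Let $N>2L$ be even, and put $J=N-L$.

The primitives are indexed by $0,\dots,N$ and the actions by $0,\dots,N+1$. Set $\Pi_{jj}=\theta$ and $\Pi_{j+1,j}=1-\theta$, with all other entries zero. Let $\mu_j=\mu_0q^{-2j}$ be a probability vector, so that $\mu_0\ge1-q^{-2}$. With $\nu=\Pi\mu$, choose
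$$s_i=2\varepsilon i\ln q-\ln\nu_i.$$
The $j$th entry of $\Pi^\top(\ln\nu+s)$ is $2\varepsilon(j+1-\theta)\ln q$, so $S(\mu)=\mu$. Thus Eq. (S1) holds and shows that $\mu$ is the unique minimizer. Equation (S2) holds for $w>0$. We remove the zero entries of $\Pi$ in the proof of Theorem 2.

For $1\le i\le N$, we have $\nu_i=q\mu_i$ and $(Px)_i=\theta x_{i-1}+(1-\theta)x_i$. Consequently,
$$(Kx)_j=a\,(qx_{j-1}+2x_j+q^{-1}x_{j+1}),\qquad1\le j\le N-1.\tag{S4}$$

We study the unnormalized flow on the open positive orthant,
$$\dot x=-x+G(x),\qquad G(x)=\exp(-\beta P^*\ln Px).\tag{S5}$$
Its solutions exist for all $t\ge0$, because $x(t)\ge e^{-t}x(0)$ and $G$ is decreasing. The all-ones vector $\mathbf 1$ is an equilibrium. The Jacobian
$$G'(x)=-\beta\operatorname{diag}(G(x))\,P^*\operatorname{diag}(Px)^{-1}P\tag{S6}$$
is tridiagonal with nonpositive entries. By the comparison principle, Eq. (S5) preserves the alternating order
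$$x\succeq x'\iff(-1)^j(x_j-x'_j)\ge0\text{ for all }j.$$

**Lemma 5 (Propagation along the chain).** There are $\eta\in(0,1]$ and $N_0$, depending only on $\varepsilon$, with the following property. For even $N\ge N_0$, the solution of Eq. (S5) starting at $\mathbf 1+\eta e_J$ satisfies
$$x_L(t_1)-1\ge cN^{-1/2}q^{-2\lambda J}e^{-\lambda t_1},\qquad t_1:=\frac{N-2L}{r_--r_+}.$$

## 3. Proving the Statements

### Proof of Lemma 1

Substituting $q=e^{2\xi}$ gives
$$M(\lambda)=\sup_{\xi\ge0}\frac{\sinh((2\lambda-1)\xi)}{\cosh\xi}.$$
For $\lambda\in(1/2,1)$, the ratio is positive for $\xi>0$ and vanishes at zero and at infinity. The maximum is therefore attained at some $\xi>0$.

The function $M$ is convex and satisfies $0<M(\lambda)\le2\lambda-1$, so it is continuous and strictly increasing. As $\lambda\to1$, its lower limit is at least $\tanh\xi$ for every $\xi$, so $M\to1$. Hence $M^2/(1-\lambda)$ is an increasing bijection onto $(0,\infty)$, and $1-\lambda\sim1/\varepsilon$ as $\varepsilon\to\infty$.

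As $\lambda\to1/2$, we have $M/(2\lambda-1)\to\max_\xi\xi/\cosh\xi=0.6627\ldots$, which gives the other asymptotic formula. Finally, setting $u=\sinh(\xi/2)$ gives $M(3/4)=\max_{u\ge0}u/(1+2u^2)=8^{-1/2}$. This corresponds to $\varepsilon=1/2$. ∎

### Proof of Lemma 2

Taking expectations in Eq. (S2) gives $\delta=-\varepsilon\mathbb E\ln\sigma-\mathbb E\ln z$. This is the first claim, because $\mathbb E\sigma=\mathbb Ez=1$. Multiplying Eq. (S2) by $\sigma$ before taking expectations gives
$$\mathbb E[y\ln(y/z)]=\delta+R.$$
Now differentiate the definition of $\delta$, and apply Jensen's inequality under the density $y$:
$$\dot\delta=-\mathbb E[\sigma P^*(\dot z/z)]=1-\mathbb E[y\cdot(y/z)]\le1-e^{\delta+R}.$$
Thus $U=1-e^{-\delta}\in[0,1)$ satisfies $\dot U\le e^{-\delta}-e^R\le-U-R$. Integrating,
$$e^tU(t)+\int_0^te^{t'}R(t')\,dt'\le U(0)\le1.$$
Both remaining claims follow. ∎

### Proof of Lemma 3

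By Eq. (S2), the identity holds with
$$\rho=\mathsf b(\sigma)-\beta P^*(g-\bar h).$$
Call a nonnegative, time-dependent random variable $X$ *controlled* if $\int_1^\infty e^t\,\mathbb EX\,dt\le C$. By Lemma 2, the variables $\mathsf k(\sigma)$ and $\Theta(y)\le\mathsf k(y)$ are controlled. It suffices to control $\mathsf b(\sigma)$ and $|g-\bar h|$.

*Step 1: $(g-1)_+$ is controlled.* Let $Q=(\sqrt y-\sqrt z)^2/\sqrt z$. Direct differentiation gives
$$\frac d{dt}\Theta(z)=(1-z^{-1/2})(y-z)=-\Theta(z)+\Theta(y)-Q.$$
Multiply by $e^t$, take expectations and integrate. Since $\mathbb E\Theta(z(0))\le2$, we obtain $\int_0^\infty e^t\,\mathbb EQ\,dt\le3$. Wherever $g\ge1$,
$$g-1\le\frac{g^2}4\le2\cosh(g/2)-2=\frac{\Theta(z)}{\sqrt z}\le2Q+2\Theta(y).$$

*Step 2: $\mathsf b(\sigma)$ is controlled.* On $[1/2,\infty)$ we have $\mathsf b\le2\mathsf k$. Indeed, both functions and their derivatives vanish at $1$, and $\mathsf b''\le2\mathsf k''$ on that interval.

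Wherever $\sigma<1/2$, we have $\mathsf k(\sigma)>1/7$. There, for $t\ge1$, Eq. (S2) and $\delta<1$ give
$$\mathsf b(\sigma)\le-\ln\sigma\le2\beta+\beta P^*(g-1)_+.$$
In both cases, $\mathsf b(\sigma)\le(2+14\beta)\mathsf k(\sigma)+\beta P^*(g-1)_+$.

*Step 3: $|g-\bar h|$ is controlled.* By Jensen's inequality, $\mathsf b(y)\le P\mathsf b(\sigma)$, so $\mathsf b(y)$ is controlled. Moreover,
$$\frac d{dt}\mathsf b(z)=-\mathsf b(z)+\mathsf b(y)-\mathsf b(y/z),$$
and $\mathbb E\mathsf b(z(1))\le\delta(1)<1$. Integrating from time $1$ as in Step 1 shows that $\mathsf b(y/z)$ is controlled.

Let $\omega(u)=\min(u^2,|u|)$, so that $\omega(u-v)\le4\omega(u)+4\omega(v)$. Comparing the functions near zero and at infinity gives, with absolute constants,
$$\omega(u)\le C\,\mathsf b(e^u),\qquad|u-\min(e^u-1,1)|\le C\omega(u).$$
Since $g=\ln y-\ln(y/z)$, we conclude that $|g-\bar h|\le C(\mathsf b(y)+\mathsf b(y/z))$. ∎

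### Proof of Lemma 4

For all real $u,v$,
$$|\phi(v)u-\phi(u)v|\le M(|u|^p+|v|^p).\tag{S7}$$
To see this, we may assume $|u|\ge|v|>0$. With $\xi=|u/v|^p\ge1$, the left-hand side equals $|v|^p(\xi^\lambda-\xi^{1-\lambda})$. By definition of $M$, this is at most $M|v|^p(1+\xi)$.

Fix a primitive $j$, and put $m=(P^*f)_j$ and $m'=(P^*\phi(f))_j$. Apply Eq. (S7) with $u=f_i$ and $v=m/M$, and average with weights $\Pi_{ij}$. Since $\phi(v)m=M|v|^p$,
$$M|v|^p-\frac{mm'}M\le M(P^*|f|^p)_j+M|v|^p.$$
Hence $-mm'\le M^2(P^*|f|^p)_j$. Averaging over $j$ with weights $\mu_j$ proves the claim. ∎

### Proof of Theorem 1

Define $\Phi(h)=|\bar h|^p+p(h-1)_+$. This function is $C^1$, and
$$\Phi'(h)=p\phi(\bar h),\qquad h\phi(\bar h)=|\bar h|^p+(h-1)_+.$$
By Lemma 3,
$$\dot h=-h-\beta PP^*\bar h-\beta\delta+P\rho.$$
Lemma 4 and the bound $|\phi(\bar h)|\le1$ give
$$\frac d{dt}\mathbb E\Phi(h)\le-p(1-\beta M^2)\mathbb E|\bar h|^p-p\,\mathbb E(h-1)_++p\beta\delta\,\mathbb E|\bar h|^{p-1}+p\,\mathbb E|\rho|.$$
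Equation (3) says that $p(1-\beta M^2)=1$. The first two terms therefore add up to exactly $-\mathbb E\Phi(h)$.

Pinsker's inequality and Lemma 2 give $\mathbb E|h|\le\sqrt{2\delta}$. By Jensen's inequality, for $t\ge1$,
$$\delta\,\mathbb E|\bar h|^{p-1}\le\delta(2\delta)^{(p-1)/2}\le Ce^{-(p+1)t/2}.$$
Since $p>1$, this is integrable against $e^t$. So is $\mathbb E|\rho|$, by Lemma 3. As $\mathbb E\Phi(h(1))\le p\,\mathbb E|h(1)|\le4$, integration gives $\mathbb E\Phi(h(t))\le Ce^{-t}$ for $t\ge1$. In particular,
$$\mathbb E|\bar h(t)|\le(\mathbb E|\bar h(t)|^p)^{1/p}\le Ce^{-\lambda t}.$$

Finally, $\|w-\mu\|_1=\mathbb E|x-1|$. Integrating $\dot x=-x+\sigma$ and using Lemma 3,
$$\|w(t)-\mu\|_1\le2e^{1-t}+e^{-t}\int_1^te^{t'}\bigl(\beta\mathbb E|\bar h|+\beta\delta+\mathbb E|\rho|\bigr)dt'\le Ce^{-\lambda t},$$
because $\lambda<1$. For $t\le1$, the bound $\|w-\mu\|_1\le2$ suffices. ∎

### Proof of Lemma 5

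*Step 1: the perturbation stays uniformly small.* Let $z=Px$ and $W=\varepsilon\mathbb E\mathsf k(x)+\mathbb E\mathsf k(z)$. Along Eq. (S5),
$$\begin{aligned}-\dot W&=\varepsilon\,\mathbb E[(x-G)\ln(x/G)]\\&\ge\varepsilon\,\mathbb E[x\ln(x/G)+G-x]\\&=W+\varepsilon\,\mathbb E[G-1]+\mathbb E[z-1]\\&\ge W+\varepsilon\,\mathbb E\ln G+\mathbb E\ln z=W.\end{aligned}$$
Both inequalities use $\ln v\le v-1$. By Jensen's inequality, $W(0)\le(1+\varepsilon)\mu_J\eta^2$. Since $\mu_J/\mu_j\le q^{2L}$ and $\Theta\le\mathsf k$, every coordinate satisfies
$$\bigl|\sqrt{x_j(t)}-1\bigr|\le\sqrt{1+\beta}\;q^L\eta\,e^{-t/2}.$$

Averaging Eq. (S6) over the segment from $\mathbf 1$ to $x(t)$, write
$$G(x)-\mathbf 1=-\beta\hat K(t)(x-\mathbf 1).$$
On that segment, the entries of both diagonal factors in Eq. (S6) are $1+O(\eta e^{-t/2})$ for small $\eta$, uniformly in $N$. We can therefore fix $\eta$, depending only on $\varepsilon$, such that entrywise
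$$(1-\kappa)K\le\hat K\le(1+\kappa)K,\qquad\kappa(t):=\tfrac12e^{-t/2}.$$

*Step 2: comparison with a random walk.* Since $J$ is even, $x(0)\succeq\mathbf 1$. Hence $u_j=(-1)^j(x_j-1)$ is nonnegative at all times. For $1\le j\le N-1$, Eq. (S4) gives
$$\dot u_j\ge-\bigl(1+2\beta a(1+\kappa)\bigr)u_j+\beta a(1-\kappa)(qu_{j-1}+q^{-1}u_{j+1}).$$
Put $v_j=\eta^{-1}e^{\lambda t}q^{2\lambda(J-j)}u_j$. Using Eq. (S3) and $2\beta a\le r$, we obtain
$$\dot v_j\ge(1-\kappa)(r_+v_{j-1}+r_-v_{j+1}-rv_j)-2r\kappa v_j.$$
Drop the nonnegative terms involving $v_0$ and $v_N$. The vector $v=(v_1,\dots,v_{N-1})$ then satisfies
$$\dot v\ge(1-\kappa)\mathcal Av-2r\kappa v,\qquad v(0)=e_J,$$
where $\mathcal A$ is the forward generator of the walk with rates $r_\pm$, killed at $0$ and $N$. The coefficient matrices at different times commute and have nonnegative exponentials. With $I(t)=\int_0^t\kappa\in[0,1]$, it follows that
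$$v(t)\ge e^{-2r}e^{(t-I(t))\mathcal A}e_J.$$
Set $t'=t_1-I(t_1)$. Then $e^{2r}v_L(t_1)$ is at least the probability that the walk $J+Y$ is at $L$ at time $t'$ without having visited $0$ or $N$.

*Step 3: estimating this probability.* Consider a path from $J$ to $L$. If it visits $0$, reverse the direction of all steps after the first such visit. This is an injection into the paths of total displacement $-N$. The original path has $(r_+/r_-)^L$ times the probability of its image.

For paths that visit $N$, reversing the direction of all steps up to the first such visit has the same two properties. By the choice of $L$, the required probability is at least
$$\mathbb P(Y_{t'}=-N+2L)-\tfrac12\,\mathbb P(Y_{t'}=-N).$$
Both displacements are within a constant of the mean of $Y_{t'}$. By the local limit theorem, the difference is $(\frac12+o(1))(2\pi rt')^{-1/2}$. Thus $v_L(t_1)\ge cN^{-1/2}$ for $N\ge N_0$. Since $L$ is even, $x_L-1=u_L$, and the claim follows. ∎

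### Proof of Theorem 2

*Step 1: holding the perturbation until it can propagate.* Start Eq. (S5) at
$$x(0)=\mathbf 1+2q^{2J}e_J,$$
and put $t_0=2J\ln q$. Order preservation gives $x(t)\succeq\mathbf 1$ at all times. Also, $x_J(t_0)\ge e^{-t_0}x_J(0)\ge2$. Therefore $x(t_0)\succeq\mathbf 1+\eta e_J$.

Let $t_N=t_0+t_1$. Comparing with the solution in Lemma 5 gives
$$x_L(t_N)\ge1+\zeta,\qquad x_{L+1}(t_N)\le1,\qquad\zeta:=cN^{-1/2}e^{-\lambda t_N}\le1.\tag{S8}$$

*Step 2: restoring the normalization.* Put $m=\mathbb Ex$, $Z=\mathbb EG(x)$ and $w_j=\mu_jx_j/m$. The map $G$ is homogeneous, so $S(w)_j=\mu_jG_j(x)/Z$. Since $\dot m=-m+Z$,
$$\dot w=\frac Zm\bigl(S(w)-w\bigr).$$
Thus $w$ solves Eq. (1) in the new time
$$\hat t(t)=\int_0^t\frac Zm=t+\ln\frac{m(t)}{m(0)}\ge t-\ln\frac3{1-q^{-2}}.$$
The inequality uses $m(0)=1+2\mu_0\le3$ and $m(t)\ge\mu_0x_0(t)\ge1-q^{-2}$.

The time $t_N$ is an increasing affine function of $N$. Choose the least even $N\ge N_0$ with $t_N\ge T+\ln(3/(1-q^{-2}))$. Then
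$$\hat t(t_N)\ge T,\qquad t_N\le T+C,\qquad N\le C(1+T).$$
Take as initial condition the point of this trajectory at new time $\hat t(t_N)-T$. It has positive entries. After a further time $T$, Eq. (S8) gives
$$\frac{w_L/\mu_L}{w_{L+1}/\mu_{L+1}}\ge1+\zeta\ge\frac{1+\zeta/3}{1-\zeta/3}.$$
One of $w_L/\mu_L$ and $w_{L+1}/\mu_{L+1}$ must therefore differ from $1$ by at least $\zeta/3$. Hence
$$\|w(T)-\mu\|_\infty\ge\mu_{L+1}\zeta/3\ge c(1+T)^{-1/2}e^{-\lambda T}.$$
The policy bound follows from $\|\Pi v\|_1\ge(2\theta-1)\|v\|_1$, which is the triangle inequality.

By construction, $\|s\|_\infty\le CN$. Equation (S1) and the data-processing inequality give $D(0)\le(1+\varepsilon)\ln(1/\mu_N)\le CN$.

*Step 3: full support.* Replace $\Pi$ by $(1-\gamma)\Pi+\gamma\mathbf 1\mathbf 1^\top/d$, keeping $s$ and $w(0)$. As $\gamma\downarrow0$, the energies converge uniformly on the simplex. Their minima and minimizers therefore converge.

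On $[0,T]$, all trajectories stay in the compact set $\{w\in\Delta_n:w\ge e^{-T}w(0)\}$. There the vector field is smooth in $(\gamma,w)$, so the trajectories converge as well. A small $\gamma>0$ thus preserves all the bounds up to a factor of two. It also preserves full column rank. This proves item 1.

*Item 2.* Apply item 1 at horizon $T+\ell$, where $\ell=\ln(1+T)+B$ and $B>0$. Restart the trajectory at time $\ell$. By Eq. (2), the new initial gap is at most
$$C(1+T+\ell)e^{-\ell}\le C(2+B)e^{-B}.$$
This is at most $D_0$ for a suitable $B=B(\varepsilon,D_0)$. The error at the new time $T$ is at least $c(1+T)^{-1/2-\lambda}e^{-\lambda T}$, and $\lambda<1$.

*Item 3.* By continuity, we may assume in item 1 that $w_j(0)=m_j/\sum_lm_l$ for positive integers $m_j$. By full column rank, there is $\xi$ with $(\Pi^\top\xi)_j=\ln m_j$ for all $j$. Replace primitive $j$ by $m_j$ copies, and replace $s$ by $s+\varepsilon\xi$.

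The unnormalized softmax weight of each copy is then divided by $m_j$. Starting from uniform weights, the group totals therefore follow the original trajectory. Copies of a primitive have equal weights at all times and at the optimum, so both $\ell_1$ errors are unchanged. ∎

### Proof of Proposition 1

Let $\xi=x-1$. Since $g=P\xi-\mathsf b(z)$, Eq. (S2) gives
$$\dot\xi=-\xi-\beta K\xi+\rho',\qquad\rho'=\mathsf b(\sigma)+\beta P^*\mathsf b(z)-\beta\delta.$$
By Lemma 2, $\mathbb E|\rho'|\le2\beta\delta\le4\beta e^{-t}$ for $t\ge1$.

The operator $K$ is self-adjoint on $L^2(\mu)$, with eigenvalues $\alpha_1,\dots,\alpha_n\in[0,1]$. Newton interpolation of $\alpha\mapsto e^{-\beta t\alpha}$ at these eigenvalues gives
$$e^{-\beta tK}=\sum_{j=0}^{n-1}d_j(t)\prod_{l=1}^j(K-\alpha_l),\qquad|d_j(t)|\le\frac{(\beta t)^j}{j!}.$$
The coefficient bound is the mean value theorem for divided differences. Each factor has norm at most $2$ on $L^1(\mu)$. Thus $e^{-\beta tK}$ has norm at most $B(t)=\sum_{j<n}(2\beta t)^j/j!$.

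Variation of constants from time $1$ yields
$$\mathbb E|\xi(t)|\le e^{-t}\Bigl(2eB(t)+4\beta\int_0^tB\Bigr)\le(2e+2)e^{-t}\sum_{j=0}^n\frac{(2\beta t)^j}{j!}.$$
This proves Eq. (5) for $t\ge1$. For $t\le1$, its right-hand side exceeds $2$.

Let $\gamma=\varepsilon(1-\lambda')/2$, so that $0<\gamma<M^2/2<1$. The last sum is at most $\gamma^{-n}e^{2\beta\gamma t}$, and hence $A_n\le8\gamma^{-n}$. Conversely, Theorem 2 with $T=n/C-1$ gives, for large $n$,
$$A_n\ge c(1+T)^{-1/2}e^{(\lambda'-\lambda)T}.\qquad∎$$

### Proof of Corollary 1

For item 1, choose $\varepsilon'$ with $\lambda(\varepsilon')<\lambda'$. Take the instances of Theorem 2, item 2, at temperature $\varepsilon'$ and with $D_0=\varepsilon'/\varepsilon$. At temperature $\varepsilon$, the cost $(\varepsilon/\varepsilon')\mathsf F$ has the same flow and minimizer, and its initial gap is at most $1$. It extends to a convex $C^1$ function on $\mathbb R^n$ by continuing $v\ln v$ along its tangent below half the smallest entry of $\Pi$. Letting $T\to\infty$ proves the claim.

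For item 2, let $\Pi$ be the $2\times2$ identity, and take
$$\mu=(1-\eta,\eta),\qquad s=-(1+\varepsilon)\ln\mu,\qquad w(0)=(1/2,1/2).$$
By Eq. (S1), $D(t)=(1+\varepsilon)\bigl(w_2(t)\ln(1/\eta)+O(1)\bigr)$ as $\eta\to0$. Since $w_2(t)\ge e^{-t}/2$, the lower limit of $D(t)/D(0)$ is at least $e^{-t}$. Full support is obtained as in Step 3 of the proof of Theorem 2. The reverse inequality is Eq. (2). ∎
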